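# A short proof of the limiting distributions of projection tests for spiked covariance matrices

Claude

*Autonomous unpublished manuscript*

**Keywords:** Elliptical distribution; Gaussian coupling; Projection; Sample splitting; Spiked covariance matrix

**AMS subject classification:** 62H15, 60F05

## Abstract

Guo and Cui derived the limiting distributions of two sample-splitting projection statistics for detecting spikes in a covariance matrix. This paper gives a shorter proof under their assumptions: the data are elliptical, the squared radius has mean $p$ and variance $O(p)$, and the dimension $p$ and the subsample sizes diverge. One coupling inequality and the classical central limit theorem yield the limits under the null hypotheses and under local alternatives, whether or not the estimated direction is consistent. The published centering of the sphericity statistic under local alternatives is not valid in general. We correct it and determine exactly when it may be kept.

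## 1. Introduction

Tests of identity and sphericity for large covariance matrices have a substantial literature. Ledoit and Wolf [10] studied quadratic loss statistics with the dimension $p$ proportional to the sample size $n$. Bai et al. [1] corrected the likelihood ratio test, and Chen et al. [4] used U-statistics to allow $p$ to be much larger than $n$. Hu et al. [8] treated elliptical populations by random matrix methods. For the spiked alternatives of Johnstone [9], Onatski et al. [13] analyzed asymptotic power, and Berthet and Rigollet [2] considered sparse spikes.

Another approach is to reduce the dimension before testing. Wu and Li [16] projected the data on random directions. Guo and Cui [7], using sample splitting as in [15], estimated the leading eigenvector from one subsample and computed the variance of the other subsample in that direction. A related procedure for means is studied in [11].

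The main results of [7] are its Theorems 1 and 2, which give normal limits under the null hypotheses and under local alternatives. The proof there, which is the only one we know of, rests on three lemmas with six remainder terms. These replace the estimated direction by a true eigenvector and linearize the projected variance and the trace. Fourth-moment formulas for elliptical vectors and a central limit theorem for triangular arrays finish the argument. For the null case, one expansion and the verification of Lindeberg's condition are left to the reader.

We obtain both theorems from a single elementary inequality. Each observation keeps its direction, and its radius is replaced by a chi variable, which makes it Gaussian. The squared length of any linear image then changes by a centered variable of small relative variance. This handles the projected variance and the trace at once, and it handles the null and the alternative together. No eigenvector approximation, elliptical fourth-moment formula or Lindeberg condition is needed.

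Theorem 1 of [7] and the identity-test part of its Theorem 2 are recovered in full. The sphericity part of that theorem, Eq. (6) of [7], is false as printed for some sequences satisfying its assumptions. We prove it in every case in which it is true, and we prove a corrected form under the original assumptions. The optimal direction and the power enhancement results of [7] are not revisited.

The ingredients of the argument are classical. The polar decomposition of a Gaussian vector can be found in [6], and the closeness of spherical and Gaussian coordinates is studied in [5]. Wang and Lopes [14], among others, compute elliptical moments from a Gaussian vector with the same direction. Comparing normalized sums by coupling their summands in $L^2$ goes back to Mallows [12] and Bickel and Freedman [3]. Independence of the two subsamples is already exploited in [7]. The contribution here is to combine these devices into one bound that covers all the cases.

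Section 2 states the results, and Section 3 gives an example in which the published centering fails. The proofs are in the Appendix.

## 2. Projection tests and their limiting distributions

Let $\mathbf X_1,\dots,\mathbf X_n$ be independent and identically distributed (iid) vectors in $\mathbb R^p$ with positive definite covariance matrix $\boldsymbol\Sigma$. Put $\boldsymbol\Sigma_1=\mathbf I_p+\mathbf V\boldsymbol\Omega\mathbf V^\top$, where $\mathbf V$ has $K$ orthonormal columns and $\boldsymbol\Omega=\operatorname{diag}(\omega_1,\dots,\omega_K)$ with $\omega_1\ge\dots\ge\omega_K>0$. The two testing problems are

$$
\mathcal H_{10}:\boldsymbol\Sigma=\mathbf I_p\quad\text{vs.}\quad\mathcal H_{11}:\boldsymbol\Sigma=\boldsymbol\Sigma_1,
$$

$$
\mathcal H_{20}:\boldsymbol\Sigma=\sigma^2\mathbf I_p\quad\text{vs.}\quad\mathcal H_{21}:\boldsymbol\Sigma=\sigma^2\boldsymbol\Sigma_1,
$$

with $\sigma^2>0$ unknown. All parameters, including $K$, may depend on $n$.

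### 2.1. Testing procedure

Divide the sample into parts $\mathcal S_1$ and $\mathcal S_2$ of sizes $n_1$ and $n_2$, and let $\hat{\mathbf v}$ be any unit vector computed from $\mathcal S_1$. Write $\mathbf S^{(2)}$ and $\mathbf S$ for the unbiased sample covariance matrices of $\mathcal S_2$ and of the whole sample. The statistics of [7] are

$$
T=\hat{\mathbf v}^\top\mathbf S^{(2)}\hat{\mathbf v}-1,\qquad
W=\frac{\hat{\mathbf v}^\top\mathbf S^{(2)}\hat{\mathbf v}}{\operatorname{tr}(\mathbf S)/p}-1 .
$$

Ratios with a zero denominator may be defined arbitrarily. The conditions below are those of [7].

**(C1)** $\mathbf X_i=\boldsymbol\mu+\boldsymbol\Gamma R_i\mathbf U_i$, where $\boldsymbol\Gamma$ is $p\times p$ and the pairs $(R_i,\mathbf U_i)$ are iid. The vector $\mathbf U_i$ is uniform on the unit sphere, and $R_i\ge0$ is independent of it, with $\mathrm E(R_i^2)=p$ and $\operatorname{var}(R_i^2)=O(p)$.

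**(C2)** $p\to\infty$ and $n_2/n\to b\in(0,1)$ as $n\to\infty$.

Under (C1), $\boldsymbol\Sigma=\boldsymbol\Gamma\boldsymbol\Gamma^\top$. It is convenient to divide the two sample quantities by their population counterparts:

$$
A_n=\frac{\hat{\mathbf v}^\top\mathbf S^{(2)}\hat{\mathbf v}}{\hat{\mathbf v}^\top\boldsymbol\Sigma\hat{\mathbf v}},\qquad
N_n=\frac{\operatorname{tr}(\mathbf S)}{\operatorname{tr}(\boldsymbol\Sigma)} .
$$

The next proposition requires no spiked structure. The symbol $\rightsquigarrow$ denotes convergence in distribution.

**Proposition 1.** *Under (C1)–(C2),*

$$
\sqrt{n_2}\,(A_n-1)\rightsquigarrow\mathcal N(0,2).\tag{1}
$$

*If in addition $\lambda_{\max}(\boldsymbol\Sigma)/\operatorname{tr}(\boldsymbol\Sigma)\to0$, then*

$$
\sqrt{n_2}\,(A_n/N_n-1)\rightsquigarrow\mathcal N(0,2).\tag{2}
$$

The null distributions are special cases.

**Theorem 1.** *Assume (C1)–(C2). Then $\sqrt{n_2}\,T\rightsquigarrow\mathcal N(0,2)$ under $\mathcal H_{10}$, and $\sqrt{n_2}\,W\rightsquigarrow\mathcal N(0,2)$ under $\mathcal H_{20}$.*

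### 2.2. Behavior under alternatives

Two further conditions are imposed in [7]. Only the first is needed here.

**(C3)** $\omega_1\to0$.

**(C4)** $\hat{\mathbf v}^\top\mathbf v_1\to1$ in probability, for some unit eigenvector $\mathbf v_1$ belonging to the largest eigenvalue of $\boldsymbol\Sigma_1$.

Define

$$
q=\hat{\mathbf v}^\top\boldsymbol\Sigma_1\hat{\mathbf v},\qquad
\tau=\operatorname{tr}(\boldsymbol\Sigma_1)/p,\qquad
d_n=\sqrt{n_2}\,(\tau-1)=\sqrt{n_2}\operatorname{tr}(\boldsymbol\Omega)/p .
$$

**Theorem 2.** *Assume (C1)–(C3). Under $\mathcal H_{11}$,*

$$
\sqrt{n_2}\,(1+\omega_1)^{-1}\{T-(q-1)\}\rightsquigarrow\mathcal N(0,2).\tag{3}
$$

*Under $\mathcal H_{21}$,*

$$
\sqrt{n_2}\,(1+\omega_1)^{-1}\{W-(q/\tau-1)\}\rightsquigarrow\mathcal N(0,2),\tag{4}
$$

*and the statement*

$$
\sqrt{n_2}\,(1+\omega_1)^{-1}\{W-(q-1)\}\rightsquigarrow\mathcal N(0,2)\tag{5}
$$

*holds if and only if $d_n\to0$.*

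**Remark 1.** Statements (3) and (5) are Eqs. (5) and (6) of [7]. Under (C3), $d_n\to0$ is automatic when $K\sqrt n=O(p)$, for instance when $K$ is fixed and $p\ge n$. The centering in (4) does appear in the proof in [7], but $\tau$ is replaced by $1$ in its last step. This is harmless only when $d_n\to0$.

**Remark 2.** Theorem 2 remains true if (C3) is replaced by (C4) together with $\operatorname{tr}(\boldsymbol\Omega)=o(p)$. This version allows finitely many spikes of fixed size, and it is verified at the end of the Appendix.

## 3. Example

We show that (C1)–(C4) do not imply (5). Take Gaussian data with $\boldsymbol\Sigma=\mathbf I_p+\omega_1\mathbf e_1\mathbf e_1^\top$, where $\mathbf e_1$ is the first coordinate vector, and let

$$
p=\lceil n^{1/8}\rceil,\qquad\omega_1=n^{-1/8},\qquad n_2=\lfloor n/2\rfloor .
$$

Conditions (C1)–(C3) hold. Let $\hat{\mathbf v}$ be the leading unit eigenvector of the sample covariance matrix $\mathbf S^{(1)}$ of $\mathcal S_1$, signed so that $\hat{\mathbf v}^\top\mathbf e_1\ge0$.

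The entries of $\mathbf S^{(1)}$ have variances that are uniformly $O(1/n)$, so the Frobenius norm satisfies $\|\mathbf S^{(1)}-\boldsymbol\Sigma\|_F=O_P(p/\sqrt n)=O_P(n^{-3/8})$. Since $\hat{\mathbf v}^\top\mathbf S^{(1)}\hat{\mathbf v}\ge\mathbf e_1^\top\mathbf S^{(1)}\mathbf e_1$,

$$
\omega_1\{1-(\hat{\mathbf v}^\top\mathbf e_1)^2\}
=\mathbf e_1^\top\boldsymbol\Sigma\mathbf e_1-\hat{\mathbf v}^\top\boldsymbol\Sigma\hat{\mathbf v}
\le2\|\mathbf S^{(1)}-\boldsymbol\Sigma\|_F=o_P(\omega_1).
$$

Thus (C4) holds as well. However, $d_n\sim n^{1/4}/\sqrt2\to\infty$, so (5) fails by Theorem 2.

## Appendix. Proofs

Let $\rho_1,\dots,\rho_n\ge0$ be iid and independent of all the $(R_i,\mathbf U_i)$, with $\rho_i^2\sim\chi^2_p$. By the polar decomposition of the normal law, the vectors $\mathbf G_i=\rho_i\mathbf U_i$ are iid $\mathcal N_p(\mathbf 0,\mathbf I_p)$. A bar denotes an average over the observations in use.

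**Lemma 1.** *Assume (C1), and let $\mathbf S_m$ be the unbiased sample covariance matrix of $m\ge2$ of the observations. Let $\mathbf B$ be a nonrandom matrix with $p$ columns such that $\operatorname{tr}(\mathbf B\boldsymbol\Sigma\mathbf B^\top)=1$, and put $\xi_i=\|\mathbf B\boldsymbol\Gamma\mathbf G_i\|^2$. Then $\mathrm E(\xi_i)=1$, $\operatorname{var}(\xi_i)\le2\lambda_{\max}(\mathbf B\boldsymbol\Sigma\mathbf B^\top)$, and*

$$
\sqrt m\;\mathrm E\big|\operatorname{tr}(\mathbf B\mathbf S_m\mathbf B^\top)-\bar\xi\,\big|
\le\frac{\sqrt{3\{\operatorname{var}(R_1^2)+2p\}}}{p}+\frac2{\sqrt m}.\tag{A.1}
$$

**Proof.** The vector $\mathbf B\boldsymbol\Gamma\mathbf G_i$ is centered Gaussian with covariance matrix $\mathbf B\boldsymbol\Sigma\mathbf B^\top$, whose eigenvalues $\lambda_j\ge0$ sum to $1$. So $\xi_i$ is a combination of independent $\chi_1^2$ variables with weights $\lambda_j$. Hence $\mathrm E(\xi_i)=1$ and $\operatorname{var}(\xi_i)=2\sum_j\lambda_j^2\le2\max_j\lambda_j$. In particular, $\mathrm E(\xi_i^2)\le3$.

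Put $\mathbf Y_i=\mathbf B(\mathbf X_i-\boldsymbol\mu)$ and $a_i=\|\mathbf B\boldsymbol\Gamma\mathbf U_i\|^2$. Then $\xi_i=\rho_i^2a_i$ and

$$
D_i:=\|\mathbf Y_i\|^2-\xi_i=(R_i^2-\rho_i^2)\,a_i .
$$

The variables $R_i$, $\rho_i$ and $a_i$ are independent. Therefore $\mathrm E(a_i^2)=\mathrm E(\xi_i^2)/\mathrm E(\rho_i^4)\le3/p^2$, and the $D_i$ are iid with

$$
\mathrm E(D_i)=0,\qquad\mathrm E(D_i^2)\le3\{\operatorname{var}(R_1^2)+2p\}/p^2 .
$$

Write $s^2=\operatorname{tr}(\mathbf B\mathbf S_m\mathbf B^\top)$. The identity $(m-1)s^2=\sum_i\|\mathbf Y_i\|^2-m\|\bar{\mathbf Y}\|^2$ can be rearranged as

$$
s^2-\bar\xi=\bar D+s^2/m-\|\bar{\mathbf Y}\|^2 .
$$

Here $\mathrm E|\bar D|\le\{\mathrm E(D_1^2)/m\}^{1/2}$, while $s^2/m$ and $\|\bar{\mathbf Y}\|^2$ are nonnegative and each has mean $1/m$. The triangle inequality gives (A.1). □

**Proof of Proposition 1.** Under (C1)–(C2), the right-hand side of (A.1) tends to zero for $m=n_2$ and for $m=n$. It does not depend on $\mathbf B$.

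Condition on $\mathcal S_1$, and apply Lemma 1 to $\mathcal S_2$ with $\mathbf B=\hat{\mathbf v}^\top/(\hat{\mathbf v}^\top\boldsymbol\Sigma\hat{\mathbf v})^{1/2}$. Whatever the value of $\hat{\mathbf v}$, the $\xi_i$ are iid $\chi_1^2$, so they have this joint law unconditionally. The classical central limit theorem gives $\sqrt{n_2}(\bar\xi-1)\rightsquigarrow\mathcal N(0,2)$. Averaging (A.1) over $\mathcal S_1$ gives $\sqrt{n_2}\,\mathrm E|A_n-\bar\xi|\to0$. This proves (1).

Now apply Lemma 1 to the whole sample with $\mathbf B=\mathbf I_p/\{\operatorname{tr}(\boldsymbol\Sigma)\}^{1/2}$. For the corresponding $\xi_i$,

$$
\sqrt n\,\mathrm E|N_n-1|\le\sqrt n\,\mathrm E|\bar\xi-1|+o(1)
\le\{2\lambda_{\max}(\boldsymbol\Sigma)/\operatorname{tr}(\boldsymbol\Sigma)\}^{1/2}+o(1)\to0 .
$$

Since $A_n/N_n-1=\{(A_n-1)-(N_n-1)\}/N_n$ and $n_2\le n$, (2) follows from (1) and Slutsky's lemma. □

**Proof of Theorem 1.** Under $\mathcal H_{10}$, $T=A_n-1$. Under $\mathcal H_{20}$, $W=A_n/N_n-1$ and $\lambda_{\max}(\boldsymbol\Sigma)/\operatorname{tr}(\boldsymbol\Sigma)=1/p\to0$. Proposition 1 applies in both cases. □

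**Proof of Theorem 2.** Both $q$ and $\tau$ lie in $[1,1+\omega_1]$, and $\lambda_{\max}(\boldsymbol\Sigma)/\operatorname{tr}(\boldsymbol\Sigma)\le(1+\omega_1)/p$. So (C2)–(C3) give

$$
q/(1+\omega_1)\to1\ \text{in probability},\qquad\tau\to1,\qquad
\lambda_{\max}(\boldsymbol\Sigma)/\operatorname{tr}(\boldsymbol\Sigma)\to0.\tag{A.2}
$$

Under $\mathcal H_{11}$ and $\mathcal H_{21}$, respectively, we have the identities

$$
T-(q-1)=q\,(A_n-1),\qquad W-(q/\tau-1)=(q/\tau)(A_n/N_n-1).
$$

Proposition 1, (A.2) and Slutsky's lemma now yield (3) and (4).

The left-hand side of (5) equals that of (4) minus $c_nd_n$, where $c_n=q/\{\tau(1+\omega_1)\}\to1$ in probability. Consider any subsequence along which $d_n\to d\in[0,\infty]$. Along it, the left-hand side of (5) converges in distribution to $\mathcal N(-d,2)$ if $d<\infty$, and tends to $-\infty$ in probability if $d=\infty$. Hence (5) holds exactly when $d_n\to0$. □

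**Proof of Remark 2.** Condition (C3) was used only to obtain (A.2). Its first limit also follows from (C4), because $(\hat{\mathbf v}^\top\mathbf v_1)^2\le q/(1+\omega_1)\le1$. The other two follow from $\operatorname{tr}(\boldsymbol\Omega)=o(p)$, because $\tau=1+\operatorname{tr}(\boldsymbol\Omega)/p$ and $\omega_1\le\operatorname{tr}(\boldsymbol\Omega)$. □
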